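# The Price of a Fast-Converging Localized Bandwidth in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posterior-mean localized bandwidths have been recommended because they converge to a deterministic target at the root-$n$ rate. We show that such convergence has a price in accuracy, and we determine it. We consider univariate kernel estimation with a nonnegative unimodal kernel, under integrated squared error. The density is compactly supported and has smoothness $s$ measured in $L^p$, where $1\le p<2$ and $1/p<s\le2$. Among all selectors whose relative error around some target is at most $\delta$, in $L^q$ norm over locations, we find the minimax risk up to constants for every $\delta\in[0,1]$ and $q\in[1,\infty]$. No selector with $\delta\to0$ is rate optimal. Below an explicit threshold, which root-$n$ convergence passes whenever $q\ge2$, localization does not improve the rate of a fixed global bandwidth. A version of the lower bound holds at generic fixed densities. The lower bounds use independent data. The matching selector uses the parameters of the model, and covers geometrically mixing series with bounded bivariate densities.

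KEYWORDS: Localized bandwidth; minimax lower bound; spatial adaptation; stability.

## 1 Introduction

The purpose of a localized bandwidth is to smooth less where a density is rough and more where it is regular. Following Gangopadhyay and Cheung (2002), Cheng, Gao and Zhang (2014) choose the bandwidth at each point as a posterior mean. They prove that it converges to a deterministic target at the root-$n$ rate, and present this as an improvement on the cross-validation rate of Härdle, Hall and Marron (1988). This paper asks how accurate a density estimator can be, given that its localized bandwidth converges at a prescribed rate.

Two bodies of work bear on the question. The first studies how fast a selector can approach a specified optimal bandwidth when the density is sufficiently smooth. See Hall and Marron (1991) and Fan and Marron (1992) for global bandwidths, and Fan, Hall, Martin and Patil (1996) for localized ones. The second studies risk when smoothness is spatially inhomogeneous. Linear estimators are then suboptimal (Donoho, Johnstone, Kerkyacharian and Picard, 1996), whereas localized bandwidths can be optimal (Lepski, Mammen and Spokoiny, 1997; Goldenshluger and Lepski, 2014). These results do not say whether one selector can both converge and be optimal when its target may be chosen freely.

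We show that it cannot. If a bandwidth fluctuates by a relative amount $\delta$, it can change by a constant factor only when the density changes by about $1/\delta$ standard errors. Smaller features are then oversmoothed, unless the featureless regions are undersmoothed.

Under the assumptions of Section 3, our contributions are these.

(i) We determine, without logarithmic losses, the minimax risk over all selectors with a given relative precision.

(ii) For independent data, we show that the conflict persists at all densities outside a meagre set. It is thus not an artefact of requiring uniformity in the density.

(iii) For independent data, we show that posterior-mean bandwidths cannot improve on the worst-case rate of a global bandwidth. This holds even if an oracle picks the prior, provided that the prior is common to all locations and does not concentrate on bandwidths near $1/n$ or below.

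Constrained minimax problems have been studied for the bias or variance of an estimator (Low, 1995; Derumigny and Schmidt-Hieber, 2023) and for its algorithmic stability (Chakraborty, Luo and Barber, 2026). We borrow from this work the idea of following a statistic along a path of nearby distributions. Our constraint falls on the tuning parameter, and the estimator itself remains as variable as usual. Sparse priors for $p<2$ go back to Donoho and Johnstone (1994). Our selector is a Lipschitz modification of the rule of Lepski et al. (1997). We know of no earlier lower bound on risk in terms of the precision of a localized bandwidth around an unspecified target.

Section 2 gives the definitions and the selector. Section 3 states the theorems, Section 4 works out an example, and Section 5 concludes. Appendix A contains three lemmas and Appendix B the main proofs.

## 2 Localized bandwidths and their spread

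Let $X_1,\dots,X_n$ have joint law $P$ and marginal density $f$. Write $K_h=K(\cdot/h)/h$ and
$$\widehat f_h(x)=\frac1n\sum_{i=1}^nK_h(X_i-x).$$
A *selector* is any jointly measurable function $\widehat h(x)\in(0,\infty)$ of $x$ and the data. Its risk is
$$R(\widehat h,P)=\mathbb E\int_0^1\big(\widehat f_{\widehat h(x)}(x)-f(x)\big)^2dx .$$
Its *spread* at $x$ is
$$w_P(x)=\min\Big\{w\ge0:\ P\big(|\log(\widehat h(x)/t)|\le w\big)\ge\tfrac34\ \text{ for some }t>0\Big\}.$$
The minimum is attained, by tightness. The target $t$ is arbitrary and may depend on $n$, $x$ and $P$. In particular, $\widehat h(x)/h_0(x)-1=O_P(\delta_n)$ with $h_0$ deterministic and $\delta_n\to0$ implies $w_P(x)=O(\delta_n)$.

For $q\in[1,\infty]$, put $S_q(\widehat h,P)=\|w_P\|_{L^q[0,1]}$. For independent data we write $f$ in place of $P$.

The selector of Cheng et al. (2014) with prior $\pi$ is
$$h_\pi(x)=\frac{\int h\widehat f_h(x)\,\pi(dh)}{\int\widehat f_h(x)\,\pi(dh)},$$
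with any convention when the denominator vanishes.

The selector that attains our lower bound has a largest bandwidth $H$, a threshold $\lambda\ge1$ and a constant $\Lambda\ge1$. Let
$$h_j=2^{-j}H,\qquad \sigma_j=(nh_j)^{-1/2},\qquad \lambda_j=\Lambda\lambda(j+1)^3,$$
and let $J$ be the largest integer with $h_J\ge\underline h:=n^{-1}\log^4n$. For $0\le j<J$, define
$$T_j(x)=\sigma_j^{-1}\sup_{h_{j+1}\le h\le h_j}\big|\widehat f_h(x)-\widehat f_{h_{j+1}}(x)\big| .$$
With the ramp $\psi(t)=\min\{1,(t-1)_+\}$, set
$$\widehat\jmath(x)=\max_{0\le j<J}(j+1)\,\psi\big(T_j(x)/\lambda_j\big),\qquad \widehat h(x)=2^{-\widehat\jmath(x)}H. \tag{1}$$

## 3 Asymptotic theory

Write $\Delta_u^2f=f(\cdot+u)-2f+f(\cdot-u)$ and $[f]=\sup_{u\ne0}|u|^{-s}\|\Delta_u^2f\|_{L^p(\mathbb R)}$.

**Assumption 1.** $K$ is a symmetric Lipschitz probability density. It is nonincreasing on $[0,\infty)$, and strictly decreasing there wherever it is positive. Moreover, $\int u^2K(u)du<\infty$ and $uK'(u)$ is essentially bounded.

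**Assumption 2.** $1\le p<2$ and $1/p<s\le2$. The class $\mathcal F$ consists of the continuous densities on $\mathbb R$ that vanish outside $[0,1]$ and satisfy $[f]\le L$. Some member has $[f]<L$.

**Assumption 3.** $\mathcal P$ is the class of laws of strictly stationary series with marginal density in $\mathcal F$, mixing coefficients $\alpha(k)\le e^{-a_0k}$, and all bivariate densities bounded by $B$. Here $a_0>0$ and $B\ge\sup_{\mathcal F}\|f\|_\infty^2$, so independent sampling is included.

The Gaussian and Epanechnikov kernels satisfy Assumption 1. Define
$$s'=s+\frac12-\frac1p,\qquad \gamma=\frac{4/p-2}{2s+1},$$
$$r_n(\delta)=\min\Big\{n^{-\frac{2s}{2s+1}}\,\delta^{-\frac{\gamma q}{q+2}},\ \ n^{-\frac{2s'}{2s'+1}}\Big\},\qquad 0\le\delta\le1, \tag{2}$$
where $q/(q+2)=1$ for $q=\infty$. The unconstrained minimax rate is $r_n(1)=n^{-2s/(2s+1)}$. A deterministic global bandwidth attains $r_n(0)=n^{-2s'/(2s'+1)}$.

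**Theorem 1.** *Let Assumptions 1–3 hold and $q\in[1,\infty]$. There are $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and $\delta\in[0,1]$.*

*(i) Every selector with $\sup_{f\in\mathcal F}S_q(\widehat h,f)\le\delta$ satisfies $\sup_{f\in\mathcal F}R(\widehat h,f)\ge c\,r_n(\delta)$.*

*(ii) Some selector satisfies $S_q(\widehat h,P)\le\delta$ and $R(\widehat h,P)\le C\,r_n(\delta)$ for all $P\in\mathcal P$. It is either constant or of the form (1).*

**Remark 1.** If $\delta_n\to0$, then $r_n(\delta_n)/r_n(1)\to\infty$. So a localized bandwidth cannot be both uniformly consistent for a target, in the sense of $S_q$, and rate optimal. The benefit of localization disappears entirely at
$$\delta_n^*=n^{-(1+2/q)/(4s'+2)} .$$
Since $s'>1/2$, we have $n^{-1/2}=o(\delta^*_n)$ whenever $q\ge2$. For $q=\infty$, the threshold is the square root of the minimax global bandwidth $n^{-1/(2s'+1)}$. When $s=2$ and $p\uparrow2$, it approaches $n^{-1/10}$, the familiar relative rate of cross-validation.

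Limit theorems for bandwidths are usually stated for a fixed density. The next result drops uniformity in $f$. We give $\mathcal F$ the $L^1$ metric, in which it is complete.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with independent data. Let $\widehat h_n$ be any selectors, $q\in[1,\infty]$, $\delta_n\in[0,1]$ and $\rho_n=o(r_n(\delta_n))$. Then the set of $f\in\mathcal F$ at which both*
$$S_q(\widehat h_n,f)=O(\delta_n)\qquad\text{and}\qquad R(\widehat h_n,f)=O(\rho_n)$$
*is meagre in $\mathcal F$.*

**Remark 2.** The implied constants may depend on $f$. If $S_q(\widehat h_n,f)=O(\delta_n)$ at every $f$, for some $\delta_n\to0$, then a generic density has $\limsup_n n^{2s/(2s+1)}R(\widehat h_n,f)=\infty$. We still measure spread by an $L^q$ norm, and make no claim when convergence is only pointwise in $x$.

Estimating the hyperparameters might make $h_\pi$ variable enough to escape these bounds. It does not help. Put $\varrho_n=n^{-1}\log^5n$. Let $\Pi_n$ consist of the priors on $(0,\infty)$ whose restriction to $(0,\varrho_n)$ has a density $\pi(h)$, possibly zero, with $\pi(h)/h$ nondecreasing.

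**Theorem 3.** *Let Assumptions 1 and 2 hold, with independent data. There are $f_n\in\mathcal F$ and $c>0$ such that, with probability tending to one under $f_n$,*
$$\int_0^1\big(\widehat f_{h_\pi(x)}(x)-f_n(x)\big)^2dx\ \ge\ c\,n^{-2s'/(2s'+1)}\qquad\text{for all }\pi\in\Pi_n\text{ simultaneously.}$$

**Remark 3.** The class $\Pi_n$ contains the inverse Gamma prior $h^2\sim IG(\alpha,\beta)$ of Cheng et al. (2014) whenever $\beta/(\alpha+1)\ge\varrho_n^2$. So the bound applies to every estimator of the hyperparameters in this range. A point mass at $n^{-1/(2s'+1)}$ attains the rate.

## 4 An example

Take $s=2$ and $p=1$. Then $\mathcal F$ contains the densities whose derivative has total variation at most $L$, including ones with kinks. Theorem 1 gives the following orders for the minimax risk.

| Spread $\delta$ | $q=\infty$ | $q=2$ | $q=1$ |
|---|---|---|---|
| $1$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
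| $n^{-1/10}$ | $n^{-19/25}$ | $n^{-39/50}$ | $n^{-59/75}$ |
| $n^{-3/10}$ | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-19/25}$ |
| $n^{-1/2}$ or less | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-3/4}$ |

The last two rows correspond to the rates that Cheng et al. (2014) state for a rescaled prior and a fixed prior. With root-$n$ precision, no selector has a better worst-case rate than the constant $h=n^{-1/4}$.

## 5 Conclusions

Over the inhomogeneous classes considered here, convergence of a localized bandwidth and accuracy of the resulting estimator are competing goals, and (2) is the exact trade-off up to constants. To attain the optimal rate, the bandwidth must retain a relative spread that does not vanish uniformly over the class. We have not treated multivariate data or adaptation to unknown $s$ and $p$.

## Appendix A

Constants $c,C>0$ may change from line to line, and never depend on $n$ or $\delta$.

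Put $f_h=K_h*f$ and $\xi_h=\widehat f_h-f_h$. Let $K^\circ(u)=-(uK(u))'$, and let a superscript $\circ$ indicate that $K$ is replaced by $K^\circ$. Then $h\,\partial_hK_h=K^\circ_h$. The function $K^\circ$ is bounded, with $\int K^\circ=0$ and $\int(1+u^2)|K^\circ|<\infty$. For independent data from a bounded density, first and second moments give
$$\mathbb E|\xi_h^\circ(x)|\le C\min\{1,(nh)^{-1/2}\},\qquad h>0. \tag{3}$$

Since $\|\Delta_1^2f\|_p\ge2\|f\|_p$ on $\mathcal F$, this class is bounded in the Besov space $B^s_{p,\infty}$. That space embeds in the bounded continuous functions and in $B^{s'}_{2,\infty}$ (Triebel, 1983, Sections 2.5.12 and 2.7.1). As $s'<2$, we obtain $\|\Delta_u^2f\|_2\le C|u|^{s'}$. From $f_h-f=\frac12\int K_h(u)\Delta_u^2f\,du$ it follows that, uniformly on $\mathcal F$,
$$\|f\|_\infty\le C,\qquad \|f_h-f\|_2\le Ch^{s'}. \tag{4}$$
For smooth $v$ we also use
$$\|\Delta_u^2v\|_p\le\min\{4\|v\|_p,\ u^2\|v''\|_p\}. \tag{5}$$

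**Lemma 1.** *For $P\in\mathcal P$, $\underline h\le h\le1$ and $k\ge1$, the $L^k(P)$ norms of $\xi_h(x)$ and $\xi_h^\circ(x)$ are at most $Ck(nh)^{-1/2}$.*

*Proof.* Theorem 2 of Merlevède, Peligrad and Rio (2009) concerns centred variables $|Y_i|\le Y$ with $\alpha(k)\le e^{-a_0k}$. It states that
$$P\Big(\Big|\sum_{i\le n}Y_i\Big|\ge y\Big)\le\exp\Big(-\frac{cy^2}{nv^2+Y^2+yY\log^2n}\Big),$$
where $v^2=\sup_i\{\operatorname{Var}Y_i+2\sum_{j>i}|\operatorname{Cov}(Y_i,Y_j)|\}$.

Let $Y_i$ be $K((X_i-x)/h)$ or $K^\circ((X_i-x)/h)$, centred. Assumption 3 gives $v^2\le Ch+C\sum_k\min\{h^2,e^{-a_0k}\}\le Ch$. Since $nh\ge\log^4n$, the bound at $y=t\sqrt{nh}$ is at most $\exp(-ct^2/(1+t))$. Integrating this tail proves the claim. ∎

The next lemma says that a bandwidth confined to a narrow window cannot cancel the noise.

**Lemma 2.** *Given $b,\ell>0$, there is $c_0\in(0,\frac12)$ with the following property. Let the data be independent with density $f\le2b$, where $|f-b|\le c_0$ on $[x-\ell,x+\ell]$. Let $n\ge1/c_0$, $0<t\le c_0$ and $0\le w\le c_0$. Put $m=\min\{1,(nt)^{-1/2}\}$ and $\mathcal H=[te^{-w},te^w]$. If $w\sup_{h\in\mathcal H}|K_h^\circ*f(x)|\le c_0m$, then*
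$$P\Big(\inf_{h\in\mathcal H}|\widehat f_h(x)-b|\ge c_0m\Big)\ge\tfrac12 .$$

*Proof.* We first show that, for some $c_1>0$, the conditions on $f,n,t$ with $c_1$ in place of $c_0$ imply
$$P\big(|\widehat f_t(x)-b|\le c_1m\big)\le\tfrac14. \tag{6}$$
Otherwise there are counterexamples along a sequence $c_1\to0$, and we may assume that $nt\to\tau\in[0,\infty]$. In each of three cases the probability in (6) tends to zero, which is a contradiction.

*Case $\tau=\infty$.* The sum $\sum_iK((X_i-x)/t)$ has bounded summands and variance asymptotic to $ntb\int K^2$. It is therefore asymptotically normal. The event in (6) confines the standardized sum to an interval of length $O(c_1)$.

*Case $0<\tau<\infty$.* The characteristic function of the sum converges to $z\mapsto\exp\{\tau b\int(e^{izK(u)}-1)du\}$. The limit is thus the sum of $K$ over a Poisson process of intensity $\tau b$. If $K(r)>0$, then its conditional law given at least one point in $[-r,r]$ is continuous, by strict monotonicity. Hence it has no positive atom, and in particular none at $\tau b$.

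*Case $\tau=0$.* For fixed $r$, the probability that some $|X_i-x|\le rt$ tends to zero. The other observations contribute at most $2b\int_{|u|>r}K$ to the mean of $\widehat f_t(x)$. So $\widehat f_t(x)\to0$ in probability.

This proves (6). Now take $c_0\le c_1$. By (3) and the hypothesis,
$$\mathbb E\sup_{h\in\mathcal H}|\widehat f_h(x)-\widehat f_t(x)|\le\int_{\mathcal H}\mathbb E|\widehat f^\circ_h(x)|\,\frac{dh}h\le C_1c_0m .$$
Choose $c_0$ with $(4C_1+1)c_0\le c_1$, and combine Markov's inequality with (6). ∎

Let $\mathcal D$ be the set of infinitely differentiable $f_0\in\mathcal F$ with $[f_0]<L$ that equal their maximum on some interval.

**Lemma 3.** *$\mathcal D$ is dense in $\mathcal F$.*

*Proof.* Given $f\in\mathcal F$, mix it slightly with a member whose seminorm is below $L$. Then contract it slightly about $1/2$, and mollify. Contraction changes the seminorm by a factor near one, and mollification does not increase it. So we may assume that $f\in C_c^\infty(0,1)$ and $[f]<L$.

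Let $x_0$ maximize $f$. Let $0\le\chi\le1$ be a smooth cutoff equal to one near zero, and put
$$v_t(x)=\chi\big((x-x_0)/t\big)\big(f(x_0)-f(x)\big).$$
As $f'(x_0)=0$, we have $\|v_t\|_\infty=O(t^2)$ and $\|v_t''\|_\infty=O(1)$, on a support of length $O(t)$. By (5), $[v_t]\to0$ as $t\to0$. After normalization, $f+v_t$ belongs to $\mathcal D$ for small $t$ and tends to $f$. ∎

## Appendix B

Put $\bar\lambda=n^{1/(4s'+2)}$. For $1\le\lambda\le\bar\lambda$, define
$$H(\lambda)=n^{-1/(2s+1)}\lambda^{-\gamma},\qquad \sigma(\lambda)=(nH(\lambda))^{-1/2}.$$
Since $2-\gamma=(4s'+2)/(2s+1)$, direct substitution gives
$$H^s=\sigma\lambda^{1-2/p},\qquad \lambda^2H=(\lambda/\bar\lambda)^{2-\gamma},\qquad \lambda\sigma\le n^{\frac1{2s'+1}-\frac12}\to0. \tag{7}$$
With $\lambda_\delta=\min\{\delta^{-q/(q+2)},\bar\lambda\}$, we have $r_n(\delta)=\sigma^2(\lambda_\delta)$. For $\delta>1$, set $\lambda_\delta=1$ and $r_n(\delta)=r_n(1)$.

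Fix a smooth $\phi$ supported in $[0,1]$, with $|\phi|\le1$, $\int\phi=0$, and $\phi=1$ on $[\frac14,\frac12]$. For $f_0\in\mathcal D$, write $b=\max f_0$. Let $I$, of length $\ell$, be the middle third of an interval on which $f_0=b$.

We perturb $f_0$ only on $I$. There, smoothing $f_0$ can never increase it. This excludes the large zero-bias bandwidths studied by Devroye and Lugosi (2000) and Sain and Scott (2002).

**Proposition.** *Let $f_0\in\mathcal D$. There is $c>0$ such that, for all large $n$ and all $\delta\ge0$, there is a finite set $\mathcal G\subset\mathcal F$ with two properties. Its members lie within uniform distance $n^{1/(2s'+1)-1/2}$ of $f_0$. Every selector with $\max_{\mathcal G}S_q\le\delta$ has $\max_{\mathcal G}R\ge c\,r_n(\delta)$.*

*Proof.* We choose constants in the order $\kappa\le1$ (small), $A\ge1$ (large) and $\epsilon<1$ (small). Let
$$M=\max\{1,\lfloor\epsilon\lambda_\delta\rfloor\},\qquad H=H(M),\qquad\sigma=\sigma(M).$$
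Then $\sigma^2\ge c\,r_n(\delta)$. By (7), $M^2H\le\ell$ for small $\epsilon$ and large $n$.

*Step 1: the densities.* Place $G=\lfloor\ell/(M^2H)\rfloor$ disjoint groups in $I$, each made of $M^2$ cells of length $H$. Let $\phi_{gk}$ be $\phi$ rescaled to cell $k$ of group $g$. The *core* of that cell is the image of $[\frac14,\frac12]$. The union $U$ of all cores has $|U|\ge\ell/8$.

Each group is either empty or carries one bump $a\kappa\sigma\phi_{gk}$, with $1\le k\le M^2$ and $1\le a\le M$. Let $\mathcal G$ consist of all functions $f_0+v$, where $v$ is the sum of the bumps. By (7),
$$\|v\|_p\le\kappa\sigma M(GH)^{1/p}\le\kappa H^s,\qquad\|v''\|_p\le C\kappa H^{s-2},\qquad\|v\|_\infty\le\kappa M\sigma\to0 .$$
So $[v]\le C\kappa$ by (5), and $\mathcal G\subset\mathcal F$ for small $\kappa$ and large $n$.

Two members that differ by $\kappa\sigma\phi_{gk}$ have $\chi^2$ divergence at most $2\kappa^2/(bn)$. For small $\kappa$, their $n$-fold products are therefore within $1/4$ in total variation.

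If $\epsilon\lambda_\delta<1$, then $M=1$ and $\mathcal G$ is a hypercube. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives every estimator a maximal risk of at least $cG\sigma^2H\ge c\sigma^2$. From now on assume $\epsilon\lambda_\delta\ge1$, so that
$$\delta M^{1+2/q}\le\epsilon. \tag{8}$$

*Step 2: the bandwidth does not react to a bump.* Put a prior on $\mathcal G$ under which the groups are independent. Each group is empty with probability $1/2$, and carries each pair $(k,a)$ with probability $1/(2M^3)$.

Let $\mu$ be the following law. Draw $x$ uniformly from $U$, say in cell $(g,k)$, and draw the groups other than $g$ from the prior. Let $f^a$, for $0\le a\le M$, be the resulting density when group $g$ carries $a\kappa\sigma\phi_{gk}$. Under $f^a$, let $w_a$, $t_a$ and $e_a$ be the spread, a corresponding target, and the mean squared error at $x$. Averaging over the prior gives
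$$\max_{\mathcal G}R\ge|U|\,\mathbb E_\mu\Big[\frac{e_0}2+\frac1{2M^3}\sum_{a=1}^Me_a\Big], \tag{9}$$
and, for $q<\infty$,
$$\delta^q\ge|U|\,\mathbb E_\mu\Big[\frac{w_0^q}2+\frac1{2M^3}\sum_{a=1}^Mw_a^q\Big].$$
Jensen's inequality yields $\mathbb E_\mu w_0\le C\delta$ and $\mathbb E_\mu\sum_{a\ge1}w_a\le C\delta M^{1+2/q}$. These bounds are immediate for $q=\infty$. By (8) and Markov's inequality, with $\mu$-probability at least $1/2$,
$$Mw_0+\sum_{a=1}^Mw_a\le\eta:=C\epsilon, \tag{10}$$
where $C$ depends only on $\ell$. Take $\epsilon$ so small that $2\eta\le\log2$.

Fix a point at which (10) holds. The event $E_a=\{|\log(\widehat h(x)/t_a)|\le w_a\}$ has probability at least $3/4$ under $f^a$, and hence at least $1/2$ under $f^{a-1}$. So $E_a$ meets $E_{a-1}$, and $|\log(t_a/t_{a-1})|\le w_a+w_{a-1}$. Summing over the path shows that
$$\widehat h(x)\ge t_0/2\quad\text{on }E_a,\qquad 0\le a\le M. \tag{11}$$

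*Step 3: a large target causes bias.* Suppose $t_0>AH$ and $a\ge M/2$. Since each bump integrates to zero, $v=f^a-f_0$ has a primitive bounded by $\kappa M\sigma H$. Also $\|K_h'\|_1=2K(0)/h$ and $K_h*f_0\le b$. Hence
$$f^a_h(x)\le b+4K(0)\kappa M\sigma/A\qquad\text{for all }h\ge AH/2. \tag{12}$$
By (3),
$$\mathbb E\sup_{h\ge AH/2}|\xi_h(x)|\le\int_{AH/2}^\infty\mathbb E|\xi_h^\circ(x)|\,\frac{dh}h\le C\sigma A^{-1/2}.$$
Choose $A$ so that, with probability at least $3/4$, $\widehat f_h(x)\le b+\kappa M\sigma/4$ for all $h\ge AH/2$. On the other hand, $f^a(x)\ge b+\kappa M\sigma/2$. By (11), the error is at least $\kappa M\sigma/4$ with probability at least $1/2$. Thus $e_a\ge cM^2\sigma^2$ for every $a\ge M/2$.

*Step 4: a small target causes variance.* Suppose $t_0\le AH$. Apply Lemma 2 with $f=f^0$, $t=t_0$ and $w=w_0\le\eta/M$. Here $m\ge\sigma A^{-1/2}$. For $h\le2AH$, the properties of $K^\circ$ and the bound $H^2\le H^s\le\sigma$ give
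$$|K_h^\circ*f^0(x)|=|K_h^\circ*(f^0-b)(x)|\le C(M\sigma+h^2)\le CM\sigma .$$
The hypotheses of the lemma therefore hold for small $\epsilon$ and large $n$. Its event meets $E_0$ in probability at least $1/4$. Since $f^0(x)=b$, we get $e_0\ge c\sigma^2$.

In both cases the bracket in (9) is at least $c\sigma^2$. This holds with $\mu$-probability at least $1/2$, which completes the proof. ∎

**Proof of Theorem 1.**

Part (i) follows from the Proposition, because $\mathcal D$ is nonempty by Lemma 3.

For (ii), suppose first that $\lambda_\delta=\bar\lambda$. The constant $h=n^{-1/(2s'+1)}$ has zero spread. By (4) and Lemma 1, its risk is at most $C\{h^{2s'}+(nh)^{-1}\}\le Cr_n(\delta)$.

Otherwise use (1) with $\lambda=\delta^{-q/(q+2)}$ and $H=H(\lambda)$, so that $\sigma_0^2=r_n(\delta)$. With suprema over $h\in[h_{j+1},h_j]$, define
$$D_j(x)=\sup_h|f_h(x)-f_{h_{j+1}}(x)|,\qquad N_j(x)=\sigma_j^{-1}\sup_h|\xi_h(x)| .$$
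Then $|T_j-D_j/\sigma_j|\le2N_j$. We have
$$\sigma_jN_j\le|\xi_{h_j}|+\int_{h_{j+1}}^{h_j}|\xi_h^\circ|\,\frac{dh}{h}.$$
So Lemma 1 gives $\|N_j(x)\|_{L^k(P)}\le Ck$ for all $k\ge1$, and hence $P(N_j(x)>t)\le Ce^{-ct}$.

On $[h_{j+1},h_j]$ we have $K_h\le2K_{h_j}$. Therefore $D_j\le2\int K_{h_j}(u)|\Delta_u^2f|\,du$ and $\|D_j\|_p\le Ch_j^s$. By Markov's inequality and (7), the set $V_j=\{x\in[0,1]:D_j(x)>\lambda_j\sigma_j/2\}$ satisfies
$$|V_j|\le C\lambda^{-2}\,2^{-jp(s+1/2)}. \tag{13}$$
For $x\notin V_j$, the event $T_j>\lambda_j$ forces $N_j>\lambda_j/4$.

*Spread.* Let $j_0(x)$ be defined as $\widehat\jmath(x)$, with $D_j/\sigma_j$ in place of $T_j$. The two values of $\psi$ at level $j$ differ by at most $2N_j/\lambda_j$ if $x\in V_j$. Otherwise they differ by at most $1\{N_j>\lambda_j/4\}\le(4N_j/\lambda_j)^3$. Hence
$$\|\widehat\jmath(x)-j_0(x)\|_{L^2(P)}\le C\sum_j(j+1)\big\{\lambda_j^{-1}1_{V_j}(x)+\lambda_j^{-3}\big\}.$$
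By Chebyshev's inequality, $w_P(x)$ is at most twice the left side. Taking $L^q$ norms and using (13) gives
$$S_q(\widehat h,P)\le C\Lambda^{-1}\big(\lambda^{-1-2/q}+\lambda^{-3}\big)\le C\Lambda^{-1}\delta ,$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ so that this is at most $\delta$.

*Stochastic error.* We have
$$\xi_{\widehat h}^2\le\sigma_0^2N_0^2+\sum_{1\le j<J}2^j\sigma_0^2N_j^2\,1\{\widehat\jmath\ge j\}.$$
If $\widehat\jmath\ge j\ge1$, then $T_i>\lambda_i$ for some $i\ge j-1$. In that case $x\in V_i$ or $N_i>\lambda_i/4$. By the Cauchy–Schwarz inequality and (13),
$$\mathbb E\int_0^1\xi_{\widehat h}^2\,dx\le C\sigma_0^2\Big[1+\sum_i2^i\big\{|V_i|+e^{-c(i+1)^3}\big\}\Big]\le C\sigma_0^2,$$
because $p(s+1/2)>1$.

*Bias.* For $\lfloor\widehat\jmath\rfloor\le j<J$, the definition (1) forces $\psi(T_j/\lambda_j)<1$. Thus $T_j<2\lambda_j$ and $D_j\le2\sigma_j(\lambda_j+N_j)$. Telescoping over these $j$ gives
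$$|f_{\widehat h}-f|\le|f_{h_J}-f|+\sum_{j<J}\min\{D_j,\ 2\sigma_j(\lambda_j+N_j)\}.$$
By (4), the first term has squared $L^2$ norm at most $C\underline h^{2s'}=o(1/n)$.

For the others, use $\min\{y,z\}^2\le y^pz^{2-p}$ and (7). The squared $L^2(dx\,dP)$ norm of the $j$th term is at most
$$Ch_j^{sp}(\sigma_j\lambda_j)^{2-p}\le C\sigma_0^2\,2^{-jps'}(j+1)^{3(2-p)} .$$
The square roots of these bounds are summable. Minkowski's inequality now gives $R(\widehat h,P)\le C\sigma_0^2$. ∎

**Proof of Theorem 2.**

The set in question is contained in $\bigcup_k\mathcal F_k$, where
$$\mathcal F_k=\{f\in\mathcal F:\ S_q(\widehat h_n,f)\le k\delta_n\text{ and }R(\widehat h_n,f)\le k\rho_n\text{ for all }n\ge k\}.$$

We first check that $\mathcal F_k$ is closed. Let $f^{(i)}\to f$ in $L^1$, so that the product laws converge in total variation. Fix $n$ and $x$. Take shortest closed intervals that contain $\log\widehat h_n(x)$ with probability at least $3/4$ under $f^{(i)}$.

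If the lower limit of their lengths is finite, tightness provides a convergent subsequence of intervals along which it is attained. The limiting interval has probability at least $3/4$ under $f$. So $w_f(x)\le\liminf_iw_{f^{(i)}}(x)$, and $S_q$ is lower semicontinuous. So is $R$, by Fatou's lemma along almost everywhere convergent subsequences.

Suppose that $\mathcal F_k$ has nonempty interior. By Lemma 3 it contains a neighbourhood of some $f_0\in\mathcal D$. For large $n$, it then contains the set $\mathcal G$ of the Proposition for $\delta=k\delta_n$. Hence
$$k\rho_n\ge c\,r_n(k\delta_n)\ge c\,k^{-\gamma}r_n(\delta_n),$$
which is a contradiction. Every $\mathcal F_k$ is therefore nowhere dense. ∎

**Proof of Theorem 3.**

Fix $f_0\in\mathcal D$, and let $x_0$ be the midpoint of $I$. Put
$$H=H(\bar\lambda)=\bar\lambda^{-2},\qquad\sigma^2=(nH)^{-1}=n^{-2s'/(2s'+1)},\qquad f_n=f_0+\kappa\bar\lambda\sigma\,\phi\big((\cdot-x_0)/H\big).$$
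As in Step 1 of the Proposition, $f_n\in\mathcal F$ for small $\kappa$ and large $n$, and $\|f_n-f_0\|_\infty\to0$.

*Step 1: a uniform approximation.* Apply Bernstein's inequality to the intervals whose endpoints are $i/n$-quantiles, and sandwich the remaining intervals. With probability tending to one, the empirical probability of every interval $Q$ is then within $C\{\sqrt{P(Q)\log n/n}+\log n/n\}$ of $P(Q)$. We work on this event.

Write $K(u)=\int1\{|u|\le y\}\,\nu(dy)$, where $\int(1+y)\,\nu(dy)<\infty$. Integrating the interval bound gives
$$|\xi_h(x)|\le Ch^{-1}\sqrt{\min\{h,1\}\log n/n}\qquad\text{for all }x\text{ and all }h\ge\underline h. \tag{14}$$
For $x\in I$, we have $f_{0,h}(x):=K_h*f_0(x)\ge c/(1+h)$ and $|K_h*(f_n-f_0)(x)|=o(1)/(1+h)$. Therefore $\widehat f_h(x)=(1+o(1))f_{0,h}(x)$, uniformly in $x\in I$ and $h\ge\underline h$.

*Step 2: every prior gives a nearly constant bandwidth.* The function $h\mapsto h\widehat f_h(x)$ is nondecreasing. For $\pi\in\Pi_n$ and $x\in I$, it follows that
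$$\int_0^{\underline h}\widehat f_h(x)\pi(h)\,dh\le C\underline h\,\pi(\underline h),\qquad \int_{\underline h}^{\varrho_n}\widehat f_h(x)\pi(h)\,dh\ge c\,\underline h\,\pi(\underline h)\log^2n .$$
Bandwidths below $\underline h$ are thus negligible in the denominator of $h_\pi$, and hence also in its numerator. Uniformly in $\pi\in\Pi_n$ and $x\in I$,
$$h_\pi(x)=(1+o(1))\,\frac{\int_{h\ge\underline h}hf_{0,h}(x)\,\pi(dh)}{\int_{h\ge\underline h}f_{0,h}(x)\,\pi(dh)} .$$
Since $|f_{0,h}'|\le C\min\{1,h^{-2}\}$, the functions $\log f_{0,h}$ are uniformly Lipschitz on $I$.

Let $c_0$ be as in Lemma 2. There is then a fixed interval $I_0\subset I$, centred at $x_0$, with the following property for large $n$. For each $\pi\in\Pi_n$, some $t\ge\underline h/4$ with $\log t\in c_0\mathbb Z$ satisfies
$$h_\pi(x)\in\mathcal H_t:=[te^{-c_0},te^{c_0}]\qquad\text{for all }x\in I_0 .$$

*Step 3: large $t$.* Let $A$ be a large constant, and suppose $t>AH$. The argument for (12) gives $K_h*f_n\le b+\kappa\bar\lambda\sigma/4$ for $h\ge AH/2$. By (14), the noise at these bandwidths is $O(\sigma\sqrt{\log n})=o(\bar\lambda\sigma)$.

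On the core of the bump, which has length $H/4$, the error is therefore at least $\kappa\bar\lambda\sigma/2$. The integrated squared error is at least $\kappa^2\sigma^2/16$.

*Step 4: small $t$.* Suppose $t\le AH$. Fix an interval $I_1\subset I_0$ at positive distance from $x_0$, and put
$$\Psi_t=\int_{I_1}\inf_{h\in\mathcal H_t}|\widehat f_h(x)-b|\,dx .$$
For large $n$, $f_n=b$ on a fixed neighbourhood of $I_1$. So for $x\in I_1$ and $h\in\mathcal H_t$, (7) gives $|K_h^\circ*f_n(x)|\le CH^2=o(\sigma)$. Lemma 2 then yields $\mathbb E\Psi_t\ge c(nt)^{-1/2}$.

Changing one observation changes $\Psi_t$ by at most $2n^{-1}\int\sup_{h\in\mathcal H_t}K_h\le C/n$. The Efron–Stein inequality gives $\operatorname{Var}\Psi_t\le C/n$, and hence
$$P\big(\Psi_t<\tfrac12\mathbb E\Psi_t\big)\le Ct .$$
Summed over the geometric grid of $t\in[\underline h/4,AH]$, these probabilities are $O(H)\to0$. Outside their union, the Cauchy–Schwarz inequality bounds the integrated squared error from below by $\Psi_t^2\ge c/(nt)\ge c\sigma^2$.

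None of the exceptional events depends on $\pi$, so the bound holds for all $\pi\in\Pi_n$ simultaneously. ∎
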